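\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.2cm,right=2.2cm,top=2cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rema}{Remark}
\newcommand{\ud}{u^{\dagger}}
\newcommand{\yd}{y^{\dagger}}
\newcommand{\Bb}{\overline{\mathcal B}}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\FF}{\mathcal F}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Limits on the weight of the learned term]{Sharp Limits on the Weight of the Learned Term in the Stochastic Data-Driven Bouligand Landweber Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The stochastic data-driven Bouligand Landweber iteration adds to each step a term learned from training pairs. Its convergence theory requires the weight of this term to be at most quadratic in the residual. We study how far this restriction can be relaxed. For arbitrary training data it is sharp. Take any compact ill-posed system with nonzero right-hand sides that obeys the generalized tangential cone condition, and let the weight be a nondecreasing function $\phi$ of the residual with $\phi(t)/t^2\to\infty$ as $t\to0$. Then there is a single exact training pair, arbitrarily close to the solution, for which the iterates from a generic initial guess almost surely leave a fixed ball around the solution. For a locally unique solution, the exponent $2$ can be lowered to $p\in(1,2)$ if the training inputs satisfy a source condition of order $2-p$. Under a range condition and a non-degeneracy condition, this source condition is also necessary. For the source problem for $-\Delta y+y^+=u$, on a domain whose first Dirichlet eigenvalue exceeds $1$, piecewise constant training inputs and a generic solution give the critical exponent $7/4$. For every smaller positive exponent we construct an example in which the residual tends to zero, the error tends to infinity, and no stopping rule yields a regularization method.
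\end{abstract}

\maketitle

\noindent\textbf{AMS Subject Classifications}: 47J06, 65J15, 65J20

\section{Introduction}
We consider a system of $P$ operator equations
\begin{equation}\label{system}
F_i(u)=\yd_i,\qquad i=0,1,\ldots,P-1,
\end{equation}
in which the maps $F_i:\mathbb D(F_i)\subset U\to Y$ act between real Hilbert spaces and need not have a G\^ateaux derivative. We collect them in $F=(F_0,\ldots,F_{P-1})$, with values in $Y^P$, and we fix a solution $\ud$. The measured data $y_i^\delta$ satisfy $\|y_i^\delta-\yd_i\|\le\delta$ for each $i$. When \eqref{system} is ill-posed, it has to be regularized.

For smooth $F$, a standard choice is the Landweber iteration
\[
u_{k+1}^\delta=u_k^\delta-F'(u_k^\delta)^*(F(u_k^\delta)-y^\delta),
\]
which Hanke, Neubauer and Scherzer \cite{HNS} analyzed under the tangential cone condition. Scherzer \cite{Sch} added the damping term $-\lambda_k(u_k^\delta-u_0)$. Aspri, Banert, \"Oktem and Scherzer \cite{ABOS} replaced this term by the gradient of the misfit of an operator learned from training pairs. In other directions, Clason and Nhu \cite{CN} treated non-smooth $F$ by means of Bouligand subderivatives, and Jin, Zhou and Zou \cite{JZZ} analyzed the version that uses one random equation per step. Bajpai, Mittal and Giri \cite{BMG} combined these ideas in the \emph{stochastic data-driven Bouligand Landweber iteration} (SDBLI)
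\begin{equation}\label{main}
u_{k+1}^\delta=u_k^\delta-\omega_kG_{i_k}(u_k^\delta)^*\big(F_{i_k}(u_k^\delta)-y_{i_k}^\delta\big)-\lambda_kM_{i_k}^*\big(M_{i_k}u_k^\delta-y_{i_k}^\delta\big).
\end{equation}
Here $i_k$ is a uniformly distributed index, $G_i(u)$ is a Bouligand subderivative of $F_i$, and $M_i$ is a linear operator fitted to finitely many pairs $(u^{(l)},F_i(u^{(l)}))$. For constants $0<\omega\le\Omega$ and $\tau\ge1$, the step sizes obey
\begin{equation}\label{steps}
\omega_k\in[\omega,\Omega]\ \text{ if }\ \|F_{i_k}(u_k^\delta)-y_{i_k}^\delta\|>\tau\delta,\qquad \omega_k=0\ \text{ otherwise}.
\end{equation}

The weight $\lambda_k$ decides how much influence the training data have. The analysis in \cite{BMG} rests on the bound
\begin{equation}\label{quadratic}
\lambda_k\le C\,\|F_i(u_k^\delta)-y_i^\delta\|^2\qquad\text{for all } i,
\end{equation}
which goes back to \cite[(2.9b)]{ABOS}. The recent continuous-time method of Soni, Bajpai and Giri \cite{SBG} also keeps the weight at most quadratic in the residual. Aspri and Scherzer \cite{AS} and Zhou \cite{Zhou} study related schemes with prescribed decaying weights. These works give sufficient conditions. We are not aware of an earlier result that decides whether the exponent $2$ in \eqref{quadratic} is needed. The question matters because the squared residuals are summable for exact data, so that \eqref{quadratic} gives the learned term only a finite total weight.

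We measure the weights against the residual of the whole system. For $P=1$, and in the example of \cite{BMG}, the residual for exact data is comparable to that of each single equation. Our contributions are the following.

1. \emph{For arbitrary training data, the quadratic bound is sharp for each individual problem.} Suppose that \eqref{system} is ill-posed, satisfies the assumptions of \cite{BMG} on $F$, and has $\yd_i\neq0$ for all $i$. Let $\phi$ be nondecreasing with $\phi(t)/t^2\to\infty$ as $t\to0$, however slowly. We find single exact training pairs, with inputs arbitrarily close to $\ud$, for which the weights $\lambda_k=\phi(\|F(u_k)-\yd\|)$ drive the exact-data iterates out of a fixed ball around $\ud$. This happens almost surely, from a Baire generic initial guess (Theorem \ref{universal}).

2. \emph{For given training data, the exponent is governed by the smoothness of the training inputs.} Let $\ud$ be locally unique and $1<p<2$. If the inputs satisfy a source condition of order $2-p$, then weights bounded by the $p$-th power of the residual are admissible. Under the usual restriction on $\Omega$ and $\tau$, the method converges and regularizes with a probability that tends to one as $u_0\to\ud$ (Theorem \ref{positive}). No smoothness of $u_0-\ud$ is needed. Conversely, under a range condition on the $G_i$ and a non-degeneracy condition on the learned term, the source condition is necessary (Theorem \ref{converse}, Corollary \ref{iff}).

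3. \emph{For the example of \cite{BMG} with piecewise constant training inputs, the exponent can be lowered to $7/4$ and no further.} This holds on Lipschitz domains whose first Dirichlet eigenvalue exceeds $1$, for an open dense set of solutions (Theorem \ref{sevenfourths}). For each $p\in(0,7/4)$, the constant training input on the unit ball gives an explicit example in which the discrepancy principle returns an error of at least $C^{-1}\delta^{-1/3}$, and no other stopping rule gives convergence (Theorem \ref{blowup}).

The mechanism is a feedback. In general the learned term does not vanish at $\ud$, so it pushes the iterate in a nearly fixed direction. If this direction is rough, the push creates a high-frequency error that the Landweber step hardly reduces. This error keeps the residual, and hence the weight, large enough for the push to continue.

Section \ref{prelim} contains definitions and two elementary lemmas. Section \ref{analysis} states the assumptions, proves the lower bounds, and then proves the matching convergence result. Section \ref{example} treats the inverse source problem, and Section \ref{conclusion} lists some questions that remain.

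\section{Preliminaries}\label{prelim}
The indices $i_0,i_1,\ldots$ are independent and uniform on $\{0,\ldots,P-1\}$, and $\FF_k$ is the $\sigma$-algebra generated by $i_0,\ldots,i_{k-1}$. The initial guess $u_0$ is deterministic. The numbers $\omega_k,\lambda_k\ge0$ are $\FF_{k+1}$-measurable. The weights are called \emph{predictable} if $\lambda_k$ is $\FF_k$-measurable, that is, if it does not depend on the equation drawn in step $k$. In any case, we put $\bar\lambda_k=\EE[\lambda_k|\FF_k]$ and note that $\lambda_k\le P\bar\lambda_k$.

We write $u_k$ for the iterates with $\delta=0$, $\Bb(\rho)$ for the closed ball of radius $\rho$ about $\ud$, and $\mathcal R(\cdot)$ for the range of an operator. The residual for exact data is
\[
R(u)=\|F(u)-\yd\|=\Big(\sum_i\|F_i(u)-\yd_i\|^2\Big)^{1/2}.
\]
The letter $C$ denotes positive constants that may change from line to line.

A subset of an open set $\mathcal O\subset U$ is \emph{generic} in $\mathcal O$ if it contains a countable intersection of open dense subsets of $\mathcal O$. By Baire's theorem, it is then dense in $\mathcal O$.

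\begin{lem}\label{baire}
Let $\{\psi_n\}$ be orthonormal and let $\eps_n\to0$. The set of all $h$ such that $(h,\psi_n)>\eps_n$ for infinitely many $n$ is generic in $U$.
\end{lem}
\begin{proof}
For each $N$, the set of $h$ with $(h,\psi_n)>\eps_n$ for some $n\ge N$ is open. Given any $h\in U$ and $t>0$, it contains $h+t\psi_n$ for large $n$, so it is dense. Now intersect over $N$.
\end{proof}

Let $A$ be a compact, self-adjoint, nonnegative operator on $U$. For $j\in\mathbb Z$, let $E_j$ be its spectral projection for the interval $(2^{-j-1},2^{-j}]$.

\begin{defi}[Source condition of order $\theta$]
For $0<\theta<1$, the space $X^\theta$ consists of those $v\in U$ for which there is a constant $C$ with
\begin{equation}\label{source}
|(v,h)|\le C\|Ah\|^\theta\|h\|^{1-\theta}\qquad\text{for all }h\in U.
\end{equation}
We also set $X^0=U$.
\end{defi}

These spaces and their spectral description are known from converse results on convergence rates, where the condition is placed on the solution; see \cite{AEHQS,HW}. We shall place it on the training inputs.

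\begin{lem}\label{blocks}
Let $A$ be injective and $0<\theta<1$. Then $v\in X^\theta$ if and only if $\sup_j2^{j\theta}\|E_jv\|<\infty$.
\end{lem}
\begin{proof}
For the necessity, take $h=E_jv$ in \eqref{source}. If the supremum is finite and $h\ne0$, then
\[
|(v,h)|\le\sum_j\|E_jv\|\|E_jh\|\le C\sum_j2^{-j\theta}\min\{\|h\|,2^{j+1}\|Ah\|\}.
\]
Splitting the sum at $2^j=\|h\|/\|Ah\|$ leaves two geometric series and gives \eqref{source}.
\end{proof}

\section{Admissible weights for the SDBLI method}\label{analysis}

\subsection{Assumptions}
We suppose that the following hold for some $\sigma\in(0,\infty]$ with $\Bb(\sigma)\subset\bigcap_i\mathbb D(F_i)$, and for all $i$.
\begin{itemize}
\item[(A1)] For $u\in\Bb(\sigma)$, the operator $G_i(u):U\to Y$ is linear and $\|G_i(u)\|\le L_F$.
\item[(A2)] There is $\mu\in[0,1)$ such that, for all $u,\tilde u\in\Bb(\sigma)$,
\[
\|F_i(u)-F_i(\tilde u)-G_i(u)(u-\tilde u)\|\le\mu\|F_i(u)-F_i(\tilde u)\|.
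\]
\item[(A3)] The seminorm $\gamma(h)=\max_i\sup_{u\in\Bb(\sigma)}\|G_i(u)h\|$ satisfies $\gamma(h_n)\to0$ whenever $h_n\rightharpoonup0$.
\item[(A4)] $M_i:U\to Y$ is a bounded linear operator of finite rank.
\end{itemize}
Conditions (A1) and (A2) are taken from \cite{BMG,CN}. In those papers, the operators $G_i(u)^*$ map the unit ball into one compact set, and this implies (A3). No continuity of $u\mapsto G_i(u)$ is required. Since nothing is assumed outside $\Bb(\sigma)$, we agree that the iteration is frozen once it leaves this ball. In Section \ref{example} we have $\sigma=\infty$, and this convention plays no role.

We fix a compact, self-adjoint, nonnegative operator $A$ on $U$ such that
\begin{equation}\label{defA}
C^{-1}\|Ah\|^2\le\sum_i\|G_i(\ud)h\|^2\le C\|Ah\|^2\qquad\text{for all }h\in U.
\end{equation}
By (A3), one possible choice is $A=(\sum_iG_i(\ud)^*G_i(\ud))^{1/2}$. We call the system \emph{ill-posed} if $A$ has infinite rank. The following range condition is used only where it is mentioned.
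\begin{itemize}
\item[(A5)] $\gamma(h)\le C\|Ah\|$ for all $h\in U$.
\end{itemize}

The learned term takes its values in the finite-dimensional space $V=\sum_i\mathcal R(M_i^*)$. Let $\Pi$ be the orthogonal projection onto $V$, and put
\[
B_i(u)=M_i^*(M_iu-\yd_i),\qquad b=\frac1P\sum_iB_i(\ud)\in V.
\]
We call $b$ the \emph{bias}. The least squares operators $M_i$ constructed in \cite{ABOS,BMG} vanish on the orthogonal complement of the training inputs, so $V$ lies in the span of these inputs. For a single training pair $(v,F(v))$ with $v\neq0$, that construction gives
\begin{equation}\label{onepair}
M_iu=\frac{(u,v)}{\|v\|^2}\,F_i(v).
\end{equation}

\begin{lem}\label{basic}
Assume \textup{(A1)--(A3)} and put $\rho_0=\min\{1,\sigma\}$. For $u,\tilde u\in\Bb(\sigma)$ we have
\begin{gather}
C^{-1}\|A(u-\ud)\|\le R(u)\le C\|A(u-\ud)\|,\label{equiv}\\
\|G_i(u)(\tilde u-\ud)\|\le4R(u)+2R(\tilde u).\label{three}
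\end{gather}
Moreover, for every unit vector $\psi\in\mathcal R(E_j)$, with $C$ independent of $j$,
\begin{equation}\label{test}
|(u-\ud,\psi)|\le C2^jR(u),\qquad\|G_i(u)\psi\|\le C\big(2^{-j}+R(u)\big).
\end{equation}
\end{lem}
\begin{proof}
By (A2),
\[
(1-\mu)\|F_i(u)-F_i(\tilde u)\|\le\|G_i(u)(u-\tilde u)\|\le2\|F_i(u)-F_i(\tilde u)\|.
\]
With $\ud$ as the base point, this and \eqref{defA} give \eqref{equiv}. Writing $\tilde u-\ud=(\tilde u-u)+(u-\ud)$ gives \eqref{three}. Since $\psi=Aw$ with $\|w\|\le2^{j+1}$, the first part of \eqref{test} follows from \eqref{equiv}. For the second part, take $\tilde u=\ud+\rho_0\psi$ in \eqref{three} and use \eqref{equiv} again.
\end{proof}

In particular, $R$ is bounded on $\Bb(\rho_0)$, and $A$ is injective exactly when $\ud$ is the only solution in $\Bb(\sigma)$. The proof also shows that each $F_i$ is Lipschitz continuous on $\Bb(\sigma)$.

\subsection{Divergence for exact data}
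Throughout this subsection $\delta=0$. A \emph{gauge} is a nondecreasing function $\phi:[0,\infty)\to[0,\infty)$ that is positive on $(0,\infty)$. We say that the weights \emph{dominate} $\phi$ if, for some constant $\Lambda>0$,
\begin{equation}\label{dominate}
\phi(R(u_k))\le\bar\lambda_k\le\Lambda\qquad\text{whenever }u_k\in\Bb(\rho_0).
\end{equation}
For instance, $\lambda_k=\phi(R(u_k))$ dominates $\phi$. The cheaper choice $\lambda_k=\phi(\|F_{i_k}(u_k)-\yd_{i_k}\|)$ dominates the gauge $t\mapsto\phi(t/\sqrt P)/P$.

\begin{defi}[Generic repulsion]
The solution $\ud$ is \emph{generically repelling} if there are $\rho\in(0,\rho_0]$ and a generic set $\mathcal G\subset U$ such that, for every $u_0\in\mathcal G$, almost surely $u_k\notin\Bb(\rho)$ for infinitely many $k$.
\end{defi}

In this situation there are initial guesses arbitrarily close to $\ud$ from which the probability of convergence to $\ud$ is zero.

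Our criterion follows a single high-frequency coordinate of the error. Let $j_1<j_2<\cdots$, put $s_n=2^{-j_n}$, and let $\psi_n$ be a unit vector in $\mathcal R(E_{j_n})$. For $\eps>0$ define
\begin{equation}\label{eta}
\eta_n(\eps)=\sup\Big\{\frac{R(u)\,\|G_i(u)\psi_n\|}{\phi(R(u))}:\ 0\le i<P,\ u\in\Bb(\rho_0),\ (\ud-u,\psi_n)\ge\eps\Big\},
\end{equation}
with $\sup\emptyset=0$. By \eqref{test}, every $u$ that occurs here satisfies
\begin{equation}\label{Rlower}
R(u)\ge\eps s_n/C.
\end{equation}

\begin{prop}\label{escape}
Assume \textup{(A1)--(A4)}, and let the weights dominate a gauge $\phi$. Suppose that $\beta_n:=\|\Pi\psi_n\|>0$, that $\Pi\psi_n/\beta_n\to v_*$, and that the following hold.
\begin{itemize}
\item[(i)] Either $(B_i(\ud),v_*)>0$ for all $i$, or the weights are predictable and $(b,v_*)>0$.
\item[(ii)] $\eta_n(\eps)/\beta_n\to0$ as $n\to\infty$, for each $\eps>0$.
\end{itemize}
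Then $\ud$ is generically repelling.
\end{prop}

\begin{proof}
\emph{Step 1: the radius and the generic set.} We have $(B_i(u),\psi_n)=\beta_n(B_i(u),\Pi\psi_n/\beta_n)$, and each $B_i$ is continuous and affine. Hence, in either case of (i), there are $a>0$ and $\rho\in(0,\rho_0]$ such that, for all large $n$,
\begin{equation}\label{push}
\EE\big[\lambda_k(B_{i_k}(u_k),\psi_n)\,\big|\,\FF_k\big]\ge a\beta_n\bar\lambda_k\qquad\text{whenever }u_k\in\Bb(\rho).
\end{equation}
The $\psi_n$ are orthonormal, so $\beta_n\to0$ by (A4) and $\gamma(\psi_n)\to0$ by (A3). By (ii) and a diagonal argument, there are positive numbers $\eps_n\to0$ with $\eta_n(\eps_n)/\beta_n\to0$. As $\eta_n$ is nonincreasing, we may enlarge $\eps_n$ to at least $(\beta_n+\gamma(\psi_n))^{1/2}$. Thus
\begin{equation}\label{scales}
\eps_n\to0,\qquad\frac{\eta_n(\eps_n)}{\beta_n}\to0,\qquad\frac{\beta_n+\gamma(\psi_n)}{\eps_n}\to0.
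\end{equation}
Let $\mathcal G$ be the set of $u_0$ such that $(\ud-u_0,\psi_n)>3\eps_n$ for infinitely many $n$. It is generic by Lemma \ref{baire}. Fix $u_0\in\mathcal G$ and $k_0\in\mathbb N$. It suffices to show that the event
\[
\mathcal E=\{u_k\in\Bb(\rho)\text{ for all }k\ge k_0\}
\]
has probability zero.

\emph{Step 2: the first $k_0$ steps.} Let $n$ be a large index with $(\ud-u_0,\psi_n)>3\eps_n$, and put $x_k=(\ud-u_k,\psi_n)$. Unless the iteration is frozen, \eqref{main} gives
\begin{equation}\label{increment}
\Delta_k:=x_{k+1}-x_k=\omega_k\big(F_{i_k}(u_k)-\yd_{i_k},G_{i_k}(u_k)\psi_n\big)+\lambda_k\big(B_{i_k}(u_k),\psi_n\big).
\end{equation}
The first $k_0$ steps have finitely many possible outcomes. Therefore $|x_{k_0}-x_0|\le C(\gamma(\psi_n)+\beta_n)$ on every path, where $C$ depends on $u_0$ and $k_0$ but not on $n$. By \eqref{scales}, we get $x_{k_0}\ge2\eps_n$ on every path if $n$ is large.

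\emph{Step 3: positive drift.} Put $\Sigma_n=\{u\in\Bb(\rho):(\ud-u,\psi_n)\ge\eps_n\}$ and suppose that $u_k\in\Sigma_n$. For large $n$, the first term on the right of \eqref{increment} has modulus at most
\[
\Omega\,\eta_n(\eps_n)\,\phi(R(u_k))\le\frac a2\beta_n\bar\lambda_k.
\]
Let $D=a/2+P\max_i\sup_{u\in\Bb(\rho)}\|B_i(u)\|$. From \eqref{push} and $\lambda_k\le P\bar\lambda_k$ we obtain
\[
\EE[\Delta_k|\FF_k]\ge\frac a2\beta_n\bar\lambda_k,\qquad|\Delta_k|\le D\beta_n\bar\lambda_k.
\]
We now form an exponential supermartingale, as is usual in drift analysis \cite{Haj}. Set $\xi=a/(4D^2\Lambda\beta_n)$, so that $\xi|\Delta_k|\le1$. Since $e^{-t}\le1-t+t^2$ for $|t|\le1$,
\begin{equation}\label{contract}
\EE[e^{-\xi\Delta_k}|\FF_k]\le1-\frac a2\xi\beta_n\bar\lambda_k+\xi^2D^2\beta_n^2\Lambda\bar\lambda_k=1-\frac a4\xi\beta_n\bar\lambda_k\le1-\vartheta.
\end{equation}
Here $\vartheta\in(0,1)$ may depend on $n$ but not on $k$, because $\bar\lambda_k\ge\phi(\eps_ns_n/C)>0$ by \eqref{dominate} and \eqref{Rlower}.

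\emph{Step 4: exit from $\Sigma_n$.} Let $T$ be the first $k\ge k_0$ with $u_k\notin\Sigma_n$, and put $W_k=\exp(-\xi x_{\min\{k,T\}})$ for $k\ge k_0$. By \eqref{contract} and Step 2, $W_k$ is a supermartingale with $W_{k_0}\le e^{-2\xi\eps_n}$. Since $x_k\le\rho$ on $\{T>k\}$, \eqref{contract} also gives
\[
e^{-\xi\rho}\,\PP(T>k)\le\EE[W_k\mathbf 1_{\{T>k\}}]\le(1-\vartheta)^{k-k_0}.
\]
Thus $T<\infty$ almost surely, and Fatou's lemma yields $\EE[W_T]\le e^{-2\xi\eps_n}$. On $\mathcal E$, the iterates can leave $\Sigma_n$ only through $x_T<\eps_n$, and then $W_T\ge e^{-\xi\eps_n}$. Consequently,
\[
\PP(\mathcal E)\le e^{-\xi\eps_n}=\exp\Big(-\frac{a\,\eps_n}{4D^2\Lambda\beta_n}\Big).
\]
This holds for infinitely many $n$, and $\mathcal E$ does not depend on $n$. By \eqref{scales}, $\PP(\mathcal E)=0$.
\end{proof}

Our first theorem shows that the quadratic bound is sharp. It requires neither (A5) nor predictable weights.

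\begin{thm}\label{universal}
Let the system \eqref{system} be ill-posed and satisfy \textup{(A1)--(A3)}, and let $\yd_i\ne0$ for all $i$. Then there is an open set $\mathcal O\subset\Bb(\sigma)\setminus\{0\}$, with $\ud$ in its closure, that has the following property. Let $\phi$ be any gauge with
\[
\lim_{t\to0}\phi(t)/t^2=\infty.
\]
For a generic $v\in\mathcal O$, if the $M_i$ are learned from the pair $(v,F(v))$ by \eqref{onepair} and the weights dominate $\phi$, then $\ud$ is generically repelling.
\end{thm}

\begin{proof}
Since $A$ is compact and has infinite rank, we can choose $j_1<j_2<\cdots$ and unit vectors $\psi_n\in\mathcal R(E_{j_n})$. For the operators \eqref{onepair},
\[
B_i(\ud)=z_i(v)\frac v{\|v\|^2},\qquad z_i(v)=\frac{(\ud,v)}{\|v\|^2}\|F_i(v)\|^2-(F_i(v),\yd_i).
\]
Let $\mathcal O$ be the open set of all $v\ne0$ with $\|v-\ud\|<\sigma$ and $z_i(v)<0$ for every $i$. Fix $t\in(0,\rho_0)$. As $n\to\infty$, we have $\psi_n\rightharpoonup0$ and, by \eqref{equiv}, $F_i(\ud+t\psi_n)\to\yd_i$. Hence
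\[
z_i(\ud+t\psi_n)\to-\frac{t^2}{\|\ud\|^2+t^2}\,\|\yd_i\|^2<0.
\]
Since $t$ can be arbitrarily small, $\ud$ lies in the closure of $\mathcal O$.

The numbers $\eta_n(\eps)$ do not depend on $v$. We claim that they tend to zero for each $\eps>0$. For $u$ as in \eqref{eta}, the bounds \eqref{test} and \eqref{Rlower} give $\|G_i(u)\psi_n\|\le C(1+\eps^{-1})R(u)$. Let $t>0$. We use this bound when $R(u)\le t$, and the bound $\|G_i(u)\psi_n\|\le\gamma(\psi_n)$ when $R(u)>t$. This yields
\[
\eta_n(\eps)\le C(1+\eps^{-1})\sup_{0<r\le t}\frac{r^2}{\phi(r)}+\frac{C\gamma(\psi_n)}{\phi(t)}.
\]
The claim follows by letting first $n\to\infty$ and then $t\to0$.

Choose positive $\eps_n'\to0$ such that $\eta_n':=\eta_n(\eps_n')\to0$. By Lemma \ref{baire}, a generic $v\in\mathcal O$ satisfies $(v,\psi_n)<-\sqrt{\eta_n'}$ along a subsequence. Along this subsequence,
\[
\beta_n>\sqrt{\eta_n'}/\|v\|,\qquad\Pi\psi_n/\beta_n=-v/\|v\|=:v_*.
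\]
We have $(B_i(\ud),v_*)=-z_i(v)/\|v\|>0$ for all $i$. For fixed $\eps$ and large $n$, we also have $\eta_n(\eps)/\beta_n\le\|v\|\sqrt{\eta_n'}\to0$. So Proposition \ref{escape} applies.
\end{proof}

\begin{rema}
Theorem \ref{universal} covers gauges that behave like $ct^2\log\log(1/t)$ near zero, with any $c>0$. The training pair is free of noise. Since $z_i(v)\ne0$, the learned operators also meet the requirement $M_i\ud\ne\yd_i$ of \cite{BMG}.
\end{rema}

Next we fix the training data and give a lower bound for the exponent.

\begin{thm}\label{converse}
Assume \textup{(A1)--(A5)}, let $A$ be injective, and let $1<p<2$. Suppose that the weights are predictable and dominate $t\mapsto ct^p$ for some $c>0$. If there are $j_1<j_2<\cdots$ such that
\begin{equation}\label{rough}
2^{(2-p)j_n}\|E_{j_n}b\|\to\infty\qquad\text{and}\qquad\|E_{j_n}\Pi\|\le C\|E_{j_n}b\|,
\end{equation}
then $\ud$ is generically repelling.

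If $V\not\subset X^{2-p}$, then there is a unit vector $w\in V$, depending only on $A$, $V$ and $p$, such that \eqref{rough} holds for a suitable sequence whenever $(b,w)\ne0$.
\end{thm}

\begin{proof}
Discarding finitely many $n$, put $\psi_n=E_{j_n}b/\|E_{j_n}b\|$. Then $(b,\Pi\psi_n)=\|E_{j_n}b\|$, so that
\[
\|E_{j_n}b\|/\|b\|\le\beta_n\le\|\Pi E_{j_n}\|=\|E_{j_n}\Pi\|\le C\|E_{j_n}b\|.
\]
As $V$ is finite-dimensional, a subsequence of $\Pi\psi_n/\beta_n$ converges to some $v_*$, and $(b,v_*)\ge1/C$. By (A5), \eqref{Rlower} and $p>1$,
\[
\eta_n(\eps)\le Cs_n(\eps s_n)^{1-p}=C\eps^{1-p}\,2^{-(2-p)j_n}.
\]
By \eqref{rough}, $\eta_n(\eps)/\beta_n\to0$. Proposition \ref{escape} gives the first assertion.

Now let $V\not\subset X^{2-p}$. By Lemma \ref{blocks}, there are $j_1<j_2<\cdots$ with $2^{(2-p)j_n}\|E_{j_n}\Pi\|\to\infty$. Choose unit vectors $\chi_n\in\mathcal R(E_{j_n})$ with $\|\Pi\chi_n\|=\|E_{j_n}\Pi\|$. After passing to a subsequence, $\Pi\chi_n/\|\Pi\chi_n\|$ converges to a unit vector $w\in V$. If $(b,w)\neq0$, then for large $n$
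\[
\|E_{j_n}b\|\ge|(b,\Pi\chi_n)|\ge\tfrac12|(b,w)|\,\|E_{j_n}\Pi\|,
\]
and \eqref{rough} follows.
\end{proof}

\subsection{Regularization property}
We now show that the exponent in Theorem \ref{converse} is the right one. Let $0\le\delta\le1$ and $e_k=u_k^\delta-\ud$. Call equation $i$ \emph{active} at step $k$ if $\|F_i(u_k^\delta)-y_i^\delta\|>\tau\delta$, and set
\[
R_k=\Big(\sum_{i\text{ active}}\|F_i(u_k^\delta)-y_i^\delta\|^2\Big)^{1/2}.
\]
For $\delta=0$ this equals $R(u_k)$. We impose the step size condition of \cite[(2.4)]{CN}, namely
\begin{equation}\label{Theta}
\Theta:=2(1-\mu)-\Omega L_F^2-2(1+\mu)/\tau>0.
\end{equation}
It forces $\tau>1$. The triangle inequality then gives
\begin{equation}\label{compare}
R_k\le\frac\tau{\tau-1}R(u_k^\delta),\qquad R(u_k^\delta)\le C(R_k+\delta),\qquad\text{and}\quad\delta\le R_k\ \text{ if }R_k>0.
\end{equation}
In place of \eqref{quadratic}, we assume for some $p\in(1,2]$ and $c>0$ that
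\begin{equation}\label{upper}
V\subset X^{2-p},\qquad\text{and}\qquad\lambda_k\le cR_k^p\ \text{ whenever }u_k^\delta\in\Bb(\rho_0).
\end{equation}
No smallness of $c$ is required. Stronger conclusions are available if, in addition,
\begin{equation}\label{each}
\|Ah\|\le C\|G_i(\ud)h\|\ \text{ for all $i$ and $h$},\qquad\text{and}\qquad\lambda_k=0\ \text{ whenever }\omega_k=0.
\end{equation}

\begin{prop}\label{monotone}
Assume \textup{(A1)--(A4)}, \eqref{Theta} and \eqref{upper}. There is $\rho\in(0,\rho_0]$, independent of $\delta$ and $y^\delta$, such that
\[
\EE[\|e_{k+1}\|^2|\FF_k]\le\|e_k\|^2-\frac{\omega\Theta}{2P}R_k^2\qquad\text{whenever }\|e_k\|\le\rho.
\]
If \eqref{each} holds, then $\rho$ can be chosen so that, in addition, $\|e_k\|\le\rho$ implies $\|e_{k+1}\|\le\|e_k\|$.
\end{prop}

\begin{proof}
Let $\|e_k\|\le\rho_0$. If $R_k=0$, then $e_{k+1}=e_k$, so we may assume $R_k>0$. Abbreviate
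\[
r=F_{i_k}(u_k^\delta)-y^\delta_{i_k},\qquad G=G_{i_k}(u_k^\delta),\qquad b_k=M_{i_k}^*(M_{i_k}u_k^\delta-y_{i_k}^\delta).
\]
By (A2), $(r,Ge_k)\ge(1-\mu)\|r\|^2-(1+\mu)\delta\|r\|$. Together with \eqref{steps}, this gives the estimate familiar from \cite{CN,HNS},
\[
\|e_k-\omega_kG^*r\|^2\le\|e_k\|^2-\Theta\omega_k\|r\|^2.
\]
The vector $b_k$ lies in a fixed bounded subset of the finite-dimensional space $V\subset X^{2-p}$. Hence
\begin{equation}\label{bk}
|(b_k,h)|\le C\|Ah\|^{2-p}\|h\|^{p-1}\qquad\text{for all }h\in U.
\end{equation}
By \eqref{equiv} and \eqref{compare}, we have $\|Ae_k\|\le CR_k$ and $R_k\le C\|e_k\|\le C$. Also, $\omega_k\|r\|\le\Omega R_k$. The terms of $\|e_{k+1}\|^2$ that contain $\lambda_k$ therefore satisfy
\begin{align*}
-2\lambda_k(b_k,e_k-\omega_kG^*r)+\lambda_k^2\|b_k\|^2
&\le CR_k^p\big(R_k^{2-p}\|e_k\|^{p-1}+R_k+R_k^p\big)\\
&\le CR_k^2\|e_k\|^{p-1}.
\end{align*}
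Thus
\begin{equation}\label{onestep}
\|e_{k+1}\|^2\le\|e_k\|^2-\Theta\omega_k\|r\|^2+CR_k^2\|e_k\|^{p-1}.
\end{equation}
Since $\EE[\omega_k\|r\|^2|\FF_k]\ge\omega R_k^2/P$ and $p>1$, the first assertion holds for small $\rho$.

Suppose that \eqref{each} holds. If $\omega_k=0$, then $e_{k+1}=e_k$. Otherwise $\delta\le\|r\|$, and \eqref{compare}, \eqref{equiv}, \eqref{each} and (A2) give
\[
R_k\le C\|Ae_k\|\le C\|F_{i_k}(u_k^\delta)-\yd_{i_k}\|\le C\|r\|.
\]
The second assertion now follows from \eqref{onestep}, after decreasing $\rho$.
\end{proof}

For $p<2$, square summability of the residuals no longer implies that the weights are summable, as it does in \cite{ABOS,BMG}. The next lemma does without summable weights. It uses the device from \cite{HNS} of comparing with an index of least residual. It is uniform in the noise, so no separate stability argument is needed.

\begin{lem}\label{window}
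Under the assumptions of Proposition \ref{monotone}, let $A$ be injective. Fix $u_0$ and $\Gamma,\eps>0$. There are $K\in\mathbb N$ and $\delta_0\in(0,1]$ with the following property. If $\delta\le\delta_0$, then every path of \eqref{main} that stays in $\Bb(\rho_0)$ and has $\sum_kR_k^2\le\Gamma$ satisfies $\min_{l\le K}\|e_l\|\le\eps$.
\end{lem}

\begin{proof}
Put
\[
\varpi(t)=\sup\big\{|(e_0,h)|+\gamma(h)+\|\Pi h\|:\ \|h\|\le1,\ \|Ah\|\le t\big\}.
\]
As $A$ is injective, a bounded sequence with $Ah_n\to0$ tends weakly to zero. So $\varpi(t)\to0$ as $t\to0$, by (A3) and (A4). Consider a path as in the statement. Along it, $R_k$, $\lambda_k$ and $\|b_k\|$ are bounded by constants that do not depend on the path. Summing \eqref{main} gives
\begin{equation}\label{early}
|(e_k,e_l)|\le C(k+1)\,\varpi(\|Ae_l\|)\qquad\text{for all }k,l.
\end{equation}

Let $0=K_0<K_1<\cdots<K_J$ be integers to be chosen, and put $t_j=(\Gamma/(K_{j+1}-K_j))^{1/2}$. For some $j<J$, the sum of $R_k^2$ over $K_j\le k<K_{j+1}$ is at most $\Gamma/J$. Let $l$ minimize $R_k$ over this range. Then $R_l\le t_j$, and so $\|Ae_l\|\le C(t_j+\delta)$ by \eqref{equiv} and \eqref{compare}.

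Let $K_j\le k<l$. If $R_k=0$, then $e_{k+1}=e_k$. Otherwise $R_l+\delta\le2R_k$, so that $R(u_k^\delta)$, $R(u_l^\delta)$ and $\|Ae_l\|$ are all at most $CR_k$. By \eqref{three} and \eqref{bk},
\[
|(e_{k+1}-e_k,e_l)|\le\Omega R_k\|G_{i_k}(u_k^\delta)e_l\|+CR_k^p\|Ae_l\|^{2-p}\le CR_k^2.
\]
We sum over these $k$ and add \eqref{early} with $k=K_j$. For a constant $C_1$ independent of $J$, of the $K_j$ and of the path, this gives
\[
\|e_l\|^2\le C_1\Gamma/J+C_1(K_j+1)\,\varpi\big(C_1(t_j+\delta)\big).
\]
First choose $J$ with $C_1\Gamma/J\le\eps^2/2$. Then choose $K_1,\ldots,K_J$ successively, so large that $C_1(K_j+1)\varpi(2C_1t_j)\le\eps^2/2$ for each $j<J$. The lemma holds with $K=K_J$ and $\delta_0=\min\{1,t_0,\ldots,t_{J-1}\}$.
\end{proof}

\begin{thm}\label{positive}
Assume \textup{(A1)--(A4)}, \eqref{Theta} and \eqref{upper}, and let $A$ be injective. Let $\rho$ be as in Proposition \ref{monotone}, let $u_0\in\Bb(\rho)$, and let $T$ be the first $k$ with $u_k^\delta\notin\Bb(\rho)$. Then the following hold.
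\begin{itemize}
\item[(i)] $\PP(T<\infty)\le\|u_0-\ud\|^2/\rho^2$.
\item[(ii)] For each $\eps>0$ there are $K\in\mathbb N$ and $\delta_0>0$ such that, for all data with $0\le\delta\le\delta_0$,
\[
\PP\Big(T=\infty\ \text{ and }\ \sup_{k\ge K}\|u_k^\delta-\ud\|>\eps\Big)\le\eps.
\]
In particular, for exact data, $u_k\to\ud$ almost surely on $\{T=\infty\}$.
\item[(iii)] If \eqref{each} holds, then $T=\infty$ on every path. In this case $\EE[\|u_{k(\delta)}^\delta-\ud\|^2]\to0$ as $\delta\to0$, for every a-priori rule with $k(\delta)\to\infty$.
\end{itemize}
\end{thm}

\begin{proof}
By Proposition \ref{monotone}, $Z_k=\|e_{\min\{k,T\}}\|^2$ is a nonnegative supermartingale, and $\EE[\sum_{k<T}R_k^2]\le2P/(\omega\Theta)$. The maximal inequality for nonnegative supermartingales gives (i).

For (ii), use Markov's inequality to choose $\Gamma$, independent of the data, such that $\sum_{k<T}R_k^2>\Gamma$ has probability at most $\eps/2$. Choose $\eps'>0$ with $(\eps'/\eps)^2\le\eps/2$, and take $K$ and $\delta_0$ from Lemma \ref{window} for $\Gamma$ and $\eps'$. Let $S$ be the first $k$ with $Z_k\le(\eps')^2$. If $T=\infty$ and $\sum_kR_k^2\le\Gamma$, then $S\le K$. The maximal inequality, applied from time $S$ on, gives
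\[
\PP\Big(S\le K\ \text{ and }\ \sup_{k\ge S}Z_k>\eps^2\Big)\le(\eps'/\eps)^2\le\eps/2.
\]
This proves (ii). Under \eqref{each}, the error is nonincreasing on every path by Proposition \ref{monotone}. So $T=\infty$ and the error is bounded by $\rho$. The rest of (iii) follows from (ii).
\end{proof}

For a single training pair, Theorems \ref{converse} and \ref{positive} combine into an exact criterion, since $b\neq0$ then implies $V=\mathbb Rv$ and $(b,w)\ne0$.

\begin{cor}\label{iff}
Assume \textup{(A1)--(A5)} and \eqref{Theta}, and let $A$ be injective. Let the $M_i$ be given by \eqref{onepair}, and suppose that $b\ne0$. Take exact data and $\lambda_k=cR(u_k)^p$, where $c>0$ and $1<p<2$. If $v\in X^{2-p}$, then $\PP(u_k\to\ud)$ tends to $1$ as $u_0\to\ud$. If $v\notin X^{2-p}$, then this probability is zero for generic $u_0$.
\end{cor}

\begin{rema}
If $U$ is finite-dimensional and $A$ is injective, then every $X^\theta$ equals $U$, and every $p\in(1,2]$ is locally admissible. The obstruction in Theorems \ref{universal} and \ref{converse} is therefore caused by ill-posedness.
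\end{rema}

\section{Example}\label{example}

\subsection*{System of inverse source problems}
Let $\mathcal I\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain and let $U=Y=L^2(\mathcal I)$. For constants $\kappa_i>0$, let $F_i(u)\in H_0^1(\mathcal I)$ be the solution of
\begin{equation}\label{pde}
-\Delta y+\kappa_iy^+=u\ \text{ in }\mathcal I,\qquad y=0\ \text{ on }\partial\mathcal I,
\end{equation}
where $y^+=\max\{y,0\}$. The example of \cite{BMG} is the case $\kappa_i=1$. We use the subderivative of \cite{CN},
\[
G_i(u)=(-\Delta+\kappa_i\chi)^{-1},\qquad\chi=\mathbf 1_{\{F_i(u)>0\}},
\]
and we take $A=(-\Delta)^{-1}$, both with Dirichlet conditions. Throughout this section we assume
\[
\mu:=\|A\|\max_i\kappa_i<1.
\]
For $\kappa_i=1$, this says that the first Dirichlet eigenvalue exceeds $1$.

We have $\|G_i(u)\|\le\|A\|$, which is (A1). Let $y=F_i(u)$ and $\tilde y=F_i(\tilde u)$. Then $y^+-\tilde y^+=g\,(y-\tilde y)$ for a function $g$ with $0\le g\le1$, and so
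\[
G_i(u)(u-\tilde u)=y-\tilde y+\kappa_iG_i(u)\big[(g-\chi)(y-\tilde y)\big].
\]
This proves (A2). The identity $G_i(u)h+\kappa_iA[\chi\,G_i(u)h]=Ah$ gives
\[
(1+\mu)^{-1}\|Ah\|\le\|G_i(u)h\|\le(1-\mu)^{-1}\|Ah\|.
\]
Hence (A1)--(A3), (A5), \eqref{defA} and the first part of \eqref{each} hold at every $\ud$, with $\sigma=\infty$. The operator $A$ is injective and has infinite rank. In particular, Theorem \ref{universal} applies to every $\ud\neq0$.

\subsection*{Piecewise constant training inputs}
We call a function \emph{piecewise constant} if it is a finite linear combination of indicator functions of Lipschitz domains contained in $\mathcal I$. The next lemma expresses the known Besov regularity of such functions in terms of $A$. Its second half is an argument of the kind surveyed in \cite{Bre}.

\begin{lem}\label{jumps}
If $v\ne0$ is piecewise constant, then $0<\limsup_{j\to\infty}2^{j/4}\|E_jv\|<\infty$.
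\end{lem}

\begin{proof}
On $\mathcal R(E_j)$, the spectrum of $-\Delta$ lies in $[2^j,2^{j+1})$. For the upper bound it suffices to consider $v=\mathbf 1_D$. The function $v_t=\min\{1,\operatorname{dist}(\cdot,\mathbb R^d\setminus D)/t\}$ belongs to $H_0^1(\mathcal I)$. The points of $D$ within distance $t$ of $\partial D$ have measure at most $Ct$. Therefore
\[
\|E_jv\|\le\|v-v_t\|+2^{-j/2}\|\nabla v_t\|\le C\big(t^{1/2}+2^{-j/2}t^{-1/2}\big),
\]
and we take $t=2^{-j/2}$.

For the lower bound, suppose that $\|E_jv\|=o(2^{-j/4})$. Extend all functions by zero to $\mathbb R^d$. Since $E_jv\in H_0^1(\mathcal I)$ and $\|\nabla E_jv\|\le2^{(j+1)/2}\|E_jv\|$, we obtain, as $\xi\to0$ in $\mathbb R^d$,
\[
\|v(\cdot+\xi)-v\|_{L^2(\mathbb R^d)}\le\sum_j\|E_jv\|\min\{2,2^{(j+1)/2}|\xi|\}=o(|\xi|^{1/2}).
\]
As $v$ takes finitely many values, $|v(\cdot+\xi)-v|\le C|v(\cdot+\xi)-v|^2$ pointwise. Hence $\|v(\cdot+\xi)-v\|_{L^1}=o(|\xi|)$. For any fixed $\xi$, it follows that
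\[
\|v(\cdot+\xi)-v\|_{L^1}\le n\,\|v(\cdot+\xi/n)-v\|_{L^1}\to0\qquad\text{as }n\to\infty.
\]
So $v$ is translation invariant and has bounded support. This contradicts $v\neq0$.
\end{proof}

\begin{thm}\label{sevenfourths}
Consider \eqref{pde} with $\mu<1$, and assume \eqref{Theta}. Let the $M_i$ be bounded linear operators, not all zero, that vanish on the orthogonal complement of finitely many piecewise constant training inputs. For $c,p>0$, put $\lambda_k=cR_k^p$ if $\omega_k>0$ and $\lambda_k=0$ otherwise.
\begin{itemize}
\item[(i)] Let $p\ge7/4$. For every $\ud$ there is $\rho>0$ with the following property. For $u_0\in\Bb(\rho)$, the exact-data iterates converge to $\ud$ almost surely, and $\EE[\|u_{k(\delta)}^\delta-\ud\|^2]\to0$ as $\delta\to0$ for every a-priori rule with $k(\delta)\to\infty$.
\item[(ii)] Let $p<7/4$. Every $\ud$ whose bias $b$ is nonzero is generically repelling. These $\ud$ form an open dense subset of $L^2(\mathcal I)$.
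\end{itemize}
\end{thm}

\begin{proof}
All elements of $V$ are piecewise constant. By Lemmas \ref{jumps} and \ref{blocks}, we have $\|E_j\Pi\|\le C2^{-j/4}$ and $V\subset X^{1/4}$. The residuals are bounded on $\Bb(\rho_0)$. So, for $p\ge7/4$, condition \eqref{upper} holds with the exponent $7/4$ and a suitable constant. Assertion (i) follows from Theorem \ref{positive}.

Let $p<7/4$ and $\delta=0$. Then $\omega_k=0$ only if $u_k=\ud$. Hence $\lambda_k=cR(u_k)^p$ in all cases, and the weights are predictable. Choose $p'$ with $\max\{1,p\}<p'<7/4$. The weights dominate a positive multiple of $t^{p'}$. If $b\ne0$, Lemma \ref{jumps} provides a sequence $j_n$ with $\|E_{j_n}b\|\ge C^{-1}2^{-j_n/4}$. As $2-p'>1/4$, condition \eqref{rough} holds for $p'$, and Theorem \ref{converse} applies.

The bias depends continuously on $\ud$, so the set where it is nonzero is open. Put $Q=\sum_iM_i^*M_i$ and fix $w\in V\setminus\{0\}$. The kernel of $Q$ is $V^\perp$, so $Qw\in V\setminus\{0\}$. If the bias vanished for all $\ud$ in some open ball, then
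\[
(Qw,u)=\sum_i(M_iw,F_i(u))
\]
for all $u$ in this ball. By \eqref{equiv}, this would give $|(Qw,h)|\le C\|Ah\|$ for all small $h$, and hence for all $h$. Taking $h=E_jQw$ would yield $\|E_jQw\|\le C2^{-j}$, contrary to Lemma \ref{jumps}. This proves density.
\end{proof}

\subsection*{Construction of a divergent iteration}
Generic repulsion leaves open whether a well-chosen stopping rule could still pick out good iterates. The following example shows that this can be impossible, even for a smooth initial guess.

Let $\mathcal I$ be the unit ball in $\mathbb R^3$ and let $\kappa_i=1$, so that $\mu=\pi^{-2}$. The functions
\[
\varphi_j(\xi)=(-1)^{j+1}\frac{\sin(j\pi|\xi|)}{\sqrt{2\pi}\,|\xi|},\qquad j\ge1,
\]
are orthonormal. They satisfy $A\varphi_j=\alpha_j\varphi_j$ with $\alpha_j=(\pi j)^{-2}$, and $|\varphi_j|\le j\varphi_1$. For $\nu\ge0$ put
\begin{equation}\label{data}
\ud=-\varphi_1,\qquad m=\sum_{j\ge1}m_j\varphi_j,\qquad m_j=\sqrt{\frac8\pi}\Big(\frac1j+\frac\nu{\sqrt j\,\log(j+1)}\Big).
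\end{equation}
For $\nu=0$, the function $m$ is the constant $1$. We learn the $M_i$ by \eqref{onepair} from the single input $v=-m$. When the drawn equation is active, we use
\begin{equation}\label{rule}
\omega_k=1,\qquad\lambda_k=c\,\|F_{i_k}(u_k^\delta)-y_{i_k}^\delta\|^p,
\end{equation}
where $0<c\le1$. Otherwise we put $\omega_k=\lambda_k=0$.

\begin{thm}\label{blowup}
In the setting \eqref{data}--\eqref{rule}, there is $\nu_0>0$ with the following property. Suppose that either $\nu=0$ and $0<p<7/4$, or $0<\nu\le\nu_0$ and $0<p<2$. Then, for every $t>0$, there is a finite linear combination $u_0$ of the $\varphi_j$ with $\|u_0-\ud\|=t$ such that the following hold on every path.
\begin{itemize}
\item[(i)] For exact data, $\|F(u_k)-\yd\|\to0$ and $\|u_k-\ud\|\to\infty$.
\item[(ii)] For the data $y^\delta=\yd$, the error $\|u_k^\delta-\ud\|$ has a positive lower bound independent of $k$ and $\delta$. Thus no stopping rule makes the iteration a regularization method.
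\item[(iii)] Let $\nu=0$ and $y^\delta=\yd$. For $\delta>0$, the first index $k_\delta$ at which no equation is active is finite, and $\|u_{k_\delta}^\delta-\ud\|\ge C^{-1}\delta^{-1/3}$.
\end{itemize}
\end{thm}

\begin{proof}
\emph{Step 1: the learned term.} Put
\[
q=\frac{\|Am\|^2}{\|m\|^4},\qquad z=m_1\Big(\frac{\alpha_1^2\|m\|^2}{\|Am\|^2}-1\Big).
\]
For $\nu=0$ we have $m_1=\sqrt{8/\pi}$ and
\[
\frac z{m_1}=\frac{\sum_jj^{-2}}{\sum_jj^{-6}}-1=\frac{315}{2\pi^4}-1\in(0,1).
\]
Also, $A1=(1-|\xi|^2)/6\ge C^{-1}\varphi_1$, while $|\varphi_j|\le j\varphi_1$ gives $|Am-A1|\le C\nu\varphi_1$. We can therefore fix $\nu_0>0$ such that
\[
Am\ge0\qquad\text{and}\qquad0<z<\sqrt{8/\pi}\qquad\text{for }0\le\nu\le\nu_0.
\]
Whenever $Au\le0$, we have $F_i(u)=Au$ and $G_i(u)=A$. In particular, $F_i(v)=-Am$ and $\yd_i=-\alpha_1\varphi_1$. Inserting these into \eqref{onepair}, we find
\[
B_i(\ud-x)=q\,\big(z-(m,x)\big)\,m\qquad\text{for all }x\in U.
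\]

\emph{Step 2: an invariant set.} Let $\mathcal K$ be the set of $x=\sum_jx^{(j)}\varphi_j\in U$ with $x^{(j)}\ge0$ for all $j$ and $(m,x)\le z$. For $x\in\mathcal K$,
\begin{equation}\label{small}
\sum_jj\alpha_jx^{(j)}=\alpha_1\sum_j\frac{x^{(j)}}j\le\alpha_1\sqrt{\pi/8}\,(m,x)<\alpha_1.
\end{equation}
Hence $\|Ax\|<1$ and $|Ax|\le\alpha_1\varphi_1$, so that $A(\ud-x)\le0$. For exact data, put
\[
x_k=\ud-u_k,\qquad r_k=\|Ax_k\|,\qquad\zeta_k=z-(m,x_k).
\]
If $x_k\in\mathcal K$, then $\lambda_k=cr_k^p\le1$. Whichever index is drawn, \eqref{main} becomes
\begin{equation}\label{linear}
h_k:=x_{k+1}-x_k=-A^2x_k+\lambda_kq\zeta_k\,m.
\end{equation}
The coefficients of $x_{k+1}$ are then nonnegative. Since $\lambda_kq\|m\|^2\le\|A\|^2=\pi^{-4}$, we also have
\[
\zeta_{k+1}=(1-\lambda_kq\|m\|^2)\zeta_k+(m,A^2x_k)\ge0.
\]
So $x_{k+1}\in\mathcal K$. Moreover, $x_k\ne0$ implies $x_{k+1}\neq0$.

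\emph{Step 3: a decreasing functional.} Define
\[
\Phi(x)=\frac{\|Ax\|^{2-p}}{2-p}+\frac{cq}2\big(z-(m,x)\big)^2,
\]
and let $x_0\in\mathcal K\setminus\{0\}$. By the concavity of $s\mapsto s^{1-p/2}$,
\[
\frac{r_{k+1}^{2-p}-r_k^{2-p}}{2-p}\le\frac{r_{k+1}^2-r_k^2}{2r_k^p}=r_k^{-p}\Big((A^2x_k,h_k)+\frac12\|Ah_k\|^2\Big).
\]
We expand the second term of $\Phi$ exactly, and use $c=\lambda_kr_k^{-p}$ and \eqref{linear}. This gives
\begin{equation}\label{descent}
\Phi(x_{k+1})-\Phi(x_k)\le r_k^{-p}\Big(-\|h_k\|^2+\frac12\|Ah_k\|^2+\frac{\lambda_kq}2(m,h_k)^2\Big)\le-\frac12\|h_k\|^2.
\end{equation}
As $\Phi\ge0$, it follows that $h_k\to0$.

\emph{Step 4: the initial guess.} Put $w_n=\sum_{n\le j<2n}m_j\varphi_j$ and $x_0=tw_n/\|w_n\|$. Then
\[
\|Ax_0\|\le tn^{-2},\qquad(m,x_0)=t\|w_n\|,\qquad\|w_n\|\ge C^{-1}\Big(n^{-1/2}+\frac\nu{\log(2n)}\Big).
\]
Since $\|w_n\|\to0$, for large $n$ we have $x_0\in\mathcal K$ and
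\[
\Phi(x_0)-\Phi(0)\le\frac{(tn^{-2})^{2-p}}{2-p}-\frac{cqz}2\,t\|w_n\|.
\]
In both cases of the theorem, the right-hand side is negative for large $n$. For $\nu=0$, this uses $2(2-p)>1/2$, that is, $p<7/4$. Fix such an $n$. By \eqref{descent}, $\frac{cq}2\zeta_k^2\le\Phi(x_0)<\frac{cq}2z^2$ for all $k$. Hence there is $g_0>0$ with
\begin{equation}\label{gap}
(m,x_k)\ge g_0\qquad\text{for all }k.
\end{equation}

\emph{Step 5: conclusions.} By \eqref{small}, the set $A\mathcal K$ is relatively compact. Let $y$ be the limit of a subsequence of $Ax_k$. We may assume that the bounded sequence $\lambda_kq\zeta_k$ tends to some $\ell$ along it. Since $h_k\to0$, \eqref{linear} gives $Ay=\ell m$. But $m\notin\mathcal R(A)$, because $m_j/\alpha_j$ is unbounded. Thus $\ell=0$ and $y=0$, which proves $r_k\to0$. A bounded subsequence of $x_k$ would now tend weakly to zero, contradicting \eqref{gap}. This proves (i).

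For $y^\delta=\yd$ and $\delta>0$, the index $k_\delta$ is the first $k$ with $r_k\le\tau\delta$. It is finite, and $u_k^\delta=u_{\min\{k,k_\delta\}}$. By \eqref{gap}, the error is always at least $g_0/\|m\|$, which is (ii). If $\nu=0$, then $m=1\in X^{1/4}$ by Lemmas \ref{jumps} and \ref{blocks}. Therefore
\[
g_0\le(m,x_{k_\delta})\le C(\tau\delta)^{1/4}\|x_{k_\delta}\|^{3/4},
\]
and (iii) follows.
\end{proof}

\begin{rema}
Without the learned term, \eqref{linear} gives $x_k=(I-A^2)^kx_0$, which tends to zero geometrically for the same initial guess. The failure is thus due entirely to the learned term. On $\mathcal K$, and up to a constant, $\Phi$ is the Tikhonov-type functional
\[
\frac1{2-p}\|F_i(u)-\yd_i\|^{2-p}+\frac c2\|M_iu-\yd_i\|^2,\qquad u=\ud-x.
\]
Step 4 shows that $\ud$ is not a local minimizer of it. This is reminiscent of exact penalization in the sense of Burger and Osher \cite{BO}, where a source condition makes the true solution a minimizer.
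\end{rema}

\section{Conclusion}\label{conclusion}
The quadratic bound on the weight in the SDBLI method is not an artifact of the convergence proof. For every ill-posed system with (A1)--(A3) and nonzero right-hand sides, one exact training pair defeats any weights that dominate a gauge with $\phi(t)/t^2\to\infty$. A smaller exponent $p\in(1,2)$ becomes admissible near a locally unique solution when the training inputs lie in $X^{2-p}$. Under (A5), and outside a hyperplane of biases, the inclusion $V\subset X^{2-p}$ is also necessary. For the source problem of Section \ref{example} with piecewise constant inputs, the threshold is $7/4$, and the endpoint is admissible.

Several questions remain. First, we have not given an exact criterion for biases in the exceptional hyperplane, or for systems without (A5). Second, exponents $p\le1$ are not treated when the inputs lie in every $X^\theta$. Third, our arguments use linear learned operators of finite rank, and it would be useful to find the corresponding threshold for neural networks.

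\end{document}
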